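# On the Convergence of Weiszfeld's Algorithm for Generalized Vector Medians

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Setzer, Steidl and Teuber for the generalized Weiszfeld algorithm. The algorithm minimizes a weighted sum of Euclidean distances plus an optional squared Euclidean distance, using relaxation parameters $c_r\in[1,2)$. As in the original theorem, the minimizer is assumed to be unique. Our proof rests on a descent identity and on the fact that every non-minimizer, whether it is a data point or not, repels nearby iterates. It yields convergence from every starting point if $\sup_r c_r<2$ or if the data affinely span the space. For arbitrary $c_r\in[1,2)$ it gives a necessary and sufficient condition for convergence to the minimizer. An example shows that this condition, which is missing from the original statement, can fail.

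## 1 Introduction

Vector medians have in general no closed form, and the classical way to compute them is the iteration of Weiszfeld [10]. Its analysis is complicated by the data points, where the functional is not differentiable. Kuhn [2] proved convergence under the assumption that no iterate hits a data point. Ostresh [7] added a descent step at these points and allowed variable step lengths; see also [9]. Setzer, Steidl and Teuber [8, Theorems 3.10 and A.3] extended Ostresh's result to functionals with an additional term $\frac\lambda2\|x-f\|^2$. Their theorem is the subject of this paper.

The proofs known to us identify limit points by two separate arguments. Outside the data set they use continuity of the iteration map and its fixed point equation. At a data point they use Kuhn's estimate for the ratio of consecutive distances. In [2, 8], this is followed by a further analysis of the iterates that leave a small ball around the data point; see [3, 4] for detailed accounts of Kuhn's scheme. For the plain median without relaxation, Beck and Sabach [1] replace this analysis by a Fejér monotonicity inequality, which first gives convergence of the whole sequence. The two cases for the limit remain, cf. [6]. For a related algorithm on the sphere, Kuhn's ratio appears in [5] together with vanishing steps and the Kurdyka–Łojasiewicz property.

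In this paper, we regard every point outside the data set as a data point of weight zero. Kuhn's computation then applies to all non-minimizers at once, and convexity of balls carries it over to all relaxation parameters $c\ge1$. A one-line induction shows that the iterates cannot accumulate at such a point. We need no fixed point argument, no case distinction for cluster points, no exit times and no Fejér inequality. The two computations we use, the descent estimate with its remainder and the ratio estimate, go back to [2] and occur for our functional in [8, Lemmas A.1 and A.2]. We prove both in the form needed here. Our contribution is the shorter route from them to convergence.

This route also settles the whole parameter range. The theorem in [8] is stated for a unique minimizer, $1\le c_r<2$ and any starting point. Taken literally, it fails for some sequences $c_r\to2$. We prove its conclusion in every case in which it is true, and we characterize the remaining cases.

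Section 2 introduces the algorithm and states the theorem. Section 3 contains the proof, and Section 4 draws conclusions.

## 2 Generalized Vector Median Computation

Let $P=\{p_1,\dots,p_M\}\subset\mathbb R^d$ consist of distinct points with weights $w_i>0$, and let $f\in\mathbb R^d$ and $\lambda\ge0$. As in [8], we suppose that $M\ge2$ or $\lambda>0$. With the Euclidean norm $\|\cdot\|$, we consider

$$
E(x):=\frac\lambda2\|x-f\|^2+\sum_{i=1}^M w_i\|x-p_i\|. \tag{1}
$$

### 2.1 Algorithm

Set $w(p_k):=w_k$, and $w(x):=0$ for $x\notin P$. For every $x\in\mathbb R^d$, let

$$
s(x):=\lambda+\sum_{p_i\ne x}\frac{w_i}{\|x-p_i\|}>0,\qquad
R(x):=\lambda(x-f)+\sum_{p_i\ne x}w_i\frac{x-p_i}{\|x-p_i\|}.
$$

The subdifferential $\partial E(x)$ is the closed ball with center $R(x)$ and radius $w(x)$. Hence Fermat's rule reads

$$
x\in\operatorname{argmin}E\quad\Longleftrightarrow\quad\|R(x)\|\le w(x). \tag{2}
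$$

For $c>0$, we define

$$
T_c(x):=x-\frac{c}{s(x)}\,G(x),\qquad
G(x):=\begin{cases}0&\text{if }\|R(x)\|\le w(x),\\[2pt]
\Big(1-\dfrac{w(x)}{\|R(x)\|}\Big)R(x)&\text{otherwise.}\end{cases}
$$

**Weiszfeld's Algorithm:**
Input: $x^{(0)}\in\mathbb R^d$ and parameters $c_r\in[1,2)$.
For $r=0,1,\dots$ compute $x^{(r+1)}:=T_{c_r}(x^{(r)})$.

This is the algorithm of [8] for the operator $K=I$, which is the setting of their convergence theorem. The definitions give $T_c(x)=(1-c)x+c\,T_1(x)$ for all $x$, and

$$
T_1(x)=\frac1{s(x)}\Big(\lambda f+\sum_{i=1}^M\frac{w_i\,p_i}{\|x-p_i\|}\Big)\qquad\text{for }x\notin P. \tag{3}
$$

### 2.2 Theoretical Results

Let $A$ be the affine hull of the data, that is, of $P$ if $\lambda=0$ and of $P\cup\{f\}$ if $\lambda>0$. We always have $T_1(x)\in A$. For $x\notin P$ this follows from (3), and for $x\in P$ it holds because $R(x)$ is parallel to $A$. Therefore $T_c$ multiplies the distance to $A$ by $|1-c|$, and

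$$
\operatorname{dist}(x^{(r)},A)=\operatorname{dist}(x^{(0)},A)\prod_{j=0}^{r-1}(c_j-1). \tag{4}
$$

**Theorem 2.1.** *Suppose that $E$ has a unique minimizer $\hat x$ and that $1\le c_r<2$ for all $r$. Then $x^{(r)}\to\hat x$ if and only if*

$$
\operatorname{dist}(x^{(0)},A)\prod_{r=0}^{\infty}(c_r-1)=0. \tag{5}
$$

*In particular, $x^{(r)}\to\hat x$ for every starting point if $\sup_r c_r<2$ or if $A=\mathbb R^d$.*

The proof is given in Section 3.

**Remark 2.2. (The condition can fail)**
*Let $d=3$, $\lambda=0$ and $P=\{(0,0,0),(1,0,0),(0,1,0)\}$ with unit weights. These points are not collinear, so $E$ is strictly convex. Its unique minimizer lies in the plane $A=\{x:x_3=0\}$. Choose $x^{(0)}=(0,0,1)$ and $c_r=1+\exp(-2^{-r})\in(1,2)$. By (4), all iterates have distance at least $e^{-2}$ from $A$. Thus the statement in [8] needs the restriction (5). That $c=2$ calls for an affine spanning assumption was already noticed for the descent property in [8, Lemma A.1].*

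## 3 Convergence Proof

We start with the descent identity. It holds at data points and elsewhere alike.

**Lemma 3.1.** *For $x\in\mathbb R^d$, $c>0$ and $y:=T_c(x)$, we have*

$$
E(x)-E(y)=\Big(\frac1c-\frac12\Big)s(x)\|y-x\|^2+\sum_{p_i\ne x}w_i\frac{(\|y-p_i\|-\|x-p_i\|)^2}{2\|x-p_i\|}. \tag{6}
$$

**Proof:** Let $h:=y-x$, and denote the sum in (6) by $D$. For $p_i\neq x$, the numbers $a:=\|x-p_i\|$ and $b:=\|y-p_i\|$ satisfy

$$
b-a=\frac{b^2-a^2}{2a}-\frac{(b-a)^2}{2a},\qquad b^2-a^2=2\langle x-p_i,h\rangle+\|h\|^2.
$$

For $p_i=x$, we have $b-a=\|h\|$. Summing with the weights $w_i$ and expanding the quadratic term of $E$, we obtain

$$
E(y)-E(x)=\langle R(x),h\rangle+w(x)\|h\|+\frac{s(x)}2\|h\|^2-D.
$$

Either $h=0$, or $h$ has direction $-R(x)$ and length $c\,(\|R(x)\|-w(x))/s(x)$. In both cases, $\langle R(x),h\rangle+w(x)\|h\|=-\frac{s(x)}c\|h\|^2$. □

Next we show that every non-minimizer is repelling.

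**Lemma 3.2.** *For each $z\notin\operatorname{argmin}E$ there exists $\varepsilon>0$ such that*

$$
\|T_c(x)-z\|>\|x-z\|
$$

*for all $c\ge1$ and all $x\notin P$ with $\|x-z\|^2\le2\varepsilon$.*

**Proof:** Let $x\to z$ with $x\notin P$. Then $s(x)\|z-x\|\to w(z)$, and (3) gives

$$
s(x)\big(z-T_1(x)\big)=\lambda(z-f)+\sum_{p_i\ne z}w_i\frac{z-p_i}{\|x-p_i\|}\;\to\;R(z).
$$

By (2) we have $\|R(z)\|>w(z)$. Hence $\|T_1(x)-z\|>\|x-z\|$ for all $x\notin P$ near $z$. For $c\ge1$, the point $T_1(x)$ lies on the segment from $x$ to $T_c(x)$, so that

$$
\|x-z\|<\|T_1(x)-z\|\le\max\{\|x-z\|,\|T_c(x)-z\|\}.
$$

This is the assertion. □

**Proof of Theorem 2.1:** Orthogonal projection onto $A$ does not increase $E$, so $\hat x\in A$. By (4), condition (5) is therefore necessary.

Now assume (5). If an iterate equals $\hat x$, then so do all later ones. Otherwise, the values $E(x^{(r)})$ decrease strictly by (2) and (6). Hence they converge, and the iterates are pairwise different. Since $E$ is coercive, the iterates are also bounded. It thus suffices to show that every cluster point $z$ equals $\hat x$. By (4) and (5), we know that $z\in A$. Set $\delta_r:=\|x^{(r)}-z\|^2$.

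1\. We claim that $\delta_{r+1}-\delta_r\to0$. Consider

$$
\varphi_r(q):=\|x^{(r+1)}-q\|^2-\|x^{(r)}-q\|^2,
$$

which is an affine function of $q$. For large $r$ we have $x^{(r)}\notin P$, so the sum in (6) with $x=x^{(r)}$ runs over all $i$. This sum tends to zero and its denominators are bounded. Hence

$$
\|x^{(r+1)}-p_i\|-\|x^{(r)}-p_i\|\to0,\qquad i=1,\dots,M.
$$

By boundedness, this gives $\varphi_r(p_i)\to0$. Together with (1) and $E(x^{(r+1)})-E(x^{(r)})\to0$, it also gives $\lambda\varphi_r(f)\to0$. Thus $\varphi_r\to0$ pointwise on the affine hull $A$. In particular, $\delta_{r+1}-\delta_r=\varphi_r(z)\to0$.

2\. Suppose that $z\ne\hat x$, and take $\varepsilon$ from Lemma 3.2. Choose $r_0$ such that $x^{(r)}\notin P\cup\{z\}$ and $\delta_{r+1}\ge\delta_r-\varepsilon$ for all $r\ge r_0$. For these $r$, we have $\delta_{r+1}>\delta_r$ if $\delta_r\le2\varepsilon$, and $\delta_{r+1}>\varepsilon$ otherwise. By induction,

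$$
\delta_r\ge\min\{\delta_{r_0},\varepsilon\}>0\qquad\text{for all }r\ge r_0.
$$

This is impossible, since $z$ is a cluster point. □

**Remark 3.3. (Parameters bounded away from 2)**
*If $\sup_r c_r<2$, for instance for a constant parameter, then the first part of the proof reduces to one line. Since $s$ has a positive lower bound on bounded sets, the first term in (6) gives $x^{(r+1)}-x^{(r)}\to0$, and hence $\delta_{r+1}-\delta_r\to0$. In this case, the affine hull and the functions $\varphi_r$ are not needed at all.*

## 4 Conclusions

For functionals (1) with a unique minimizer and parameters $c_r\in[1,2)$, we have derived the convergence of Weiszfeld's algorithm from two facts. Every non-minimizer repels nearby iterates, and descent eventually prevents the iterates from jumping close to it. The only obstruction to convergence to the minimizer is the component orthogonal to the affine hull of the data, which is given explicitly by (4). The algorithm in [8] is also defined for terms $\frac\lambda2\|Kx-f\|^2$ with $K\ne I$. This case is covered neither by the theorem there nor by ours.
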